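\documentclass[letterpaper,DIV=16]{scrartcl}
\usepackage{amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\etas}{\eta_{\mathrm s}}

\begin{document}

\title{A Parisi Formula for Itinerant Quantum Spin Glasses with Convex or
Particle--Hole Symmetric Fermionic Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\minisec{Abstract}
We extend the Parisi formula of Manai and Warzel for mixed even $p$-spin glasses in a
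transversal field to models that also contain fermions with Gaussian all-to-all hopping
or Sachdev--Ye--Kitaev interactions. These random terms commute neither with each other
nor, in general, with the glass. We assume that the on-site Hamiltonian conserves the
occupation numbers and has non-positive off-diagonal entries in the basis in which the
glass is diagonal. The formula then holds at every positive temperature in two cases:
the covariance of the fermionic disorder is convex, or the model is particle--hole
symmetric and the symmetrised covariance is convex and dominates the original one. The
second case includes charge-conserving hopping at half filling. The pressure is a
supremum, over finite fermionic baths, of a quantum Parisi formula minus an explicit
cost. For convex covariances, the replacement of the fermionic disorder by a bath remains
valid in the presence of any even Hamiltonian whose commutators with the fermion
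operators are uniformly bounded.

\tableofcontents

\section{Setting the scene}

Parisi's formula for the free energy of the Sherrington--Kirkpatrick model and its mixed
$p$-spin relatives is a theorem \cite{Gu,Ta,Pa13}, as is its extension to vector spins
\cite{Pa18,C1}. Classical vector models have recently been solved even without convexity
\cite{BCHIM}. Quantum glasses are best understood when they can be turned into classical
ones. For an Ising glass in a transversal field, the Feynman--Kac formula produces a
positive measure on spin paths. After the earlier works \cite{AB,LRRS}, Manai and Warzel
used this measure to prove a Parisi formula for mixed even $p$-spin interactions
\cite[Thm.~2.1]{MW1}. They have since simplified the order parameter of the
self-overlap-corrected model \cite{MW2} and analysed strong fields \cite{MW3}. In these
models the random terms commute with each other. Interactions of Sachdev--Ye--Kitaev (SYK)
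or Heisenberg type are named in \cite{MW1} as an open problem. For ground-state questions
in quantum $p$-spin models, see \cite{Bh}.

There has been progress on fermions without a glass. The quenched and annealed pressures
of the SYK model agree asymptotically \cite{ACKK}. Their limit was computed at high
temperature in \cite{GPSZ}. He \cite{He} identified it at all temperatures, by deriving
the Schwinger--Dyson equation and using the uniqueness of its solution.

This paper treats both kinds of disorder together. Such Hamiltonians are mean-field
models of metallic spin glasses \cite{SRO,SG} and of the electron glass \cite{PD}.
Physicists study them by combining the replica method with dynamical mean-field theory
\cite{GKKR}. Neither of the rigorous approaches above applies as it stands. The fermions
destroy the positivity of the path weights, and in the presence of the glass we have no
closed, uniquely solvable equation for their Green function.

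We therefore prove a comparison of pressures. It trades the fermionic disorder for one
bath of free fermions per site and leaves the glass untouched. With these baths the path
weights are positive again. The result is a Parisi formula that contains the one of
\cite{MW1} as the case without fermions. It requires Assumptions~\ref{ass:1}
and~\ref{ass:2} below, which exclude, in particular, charge-conserving hopping away from
half filling. The rest of this section introduces the objects that enter the formula.
The results are stated in Section~\ref{sec:main}.

\subsection{Hamiltonians and assumptions}

A site carries a local spin with state space $\C^d$ and $n$ flavours of fermions, with
annihilation operators $c_\alpha$ and occupation numbers
$\mathsf n_\alpha=c_\alpha^*c_\alpha$. Its \emph{standard basis} is the product of the
canonical basis of $\C^d$ and the occupation basis. The Hilbert space of $N$ sites is the
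tensor product of $(\C^d)^{\otimes N}$ and the Fock space of the modes $c_{j\alpha}$. An
operator is \emph{even} if it commutes with the total fermion parity. Given two even
one-site operators $S$ and $h$, with copies $S_j$ and $h_j$ at site $j$, we study
\begin{equation}\label{eq:H}
H_N=U(S_1,\dots,S_N)+\sum_{j=1}^N h_j+V_N .
\end{equation}
The inverse temperature is absorbed in the parameters. The glass is
\[
U(\boldsymbol\sigma)=\sum_{p\ge1}\frac{\beta_{2p}}{N^{(2p-1)/2}}
\sum_{j_1,\dots,j_{2p}=1}^N g_{j_1\dots j_{2p}}\,\sigma_{j_1}\cdots\sigma_{j_{2p}},
\qquad \boldsymbol\sigma\in[-1,1]^N,
\]
with independent standard Gaussian couplings. Its covariance is
$N\zeta(\boldsymbol\sigma\cdot\boldsymbol\sigma'/N)$, where
$\zeta(x)=\sum_p\beta_{2p}^2x^{2p}$.

To define $V_N$, we use the alphabet $\A=\{1,\dots,n\}\times\{+,-\}$ and write
$c_j^{(\alpha,+)}=c_{j\alpha}^*$ and $c_j^{(\alpha,-)}=c_{j\alpha}$. A bar reverses the
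sign of a letter, or of all letters of a word. For $x\in\R^\A$ we put
$\bar x_a=x_{\bar a}$. For a word $\ba=(a_1,\dots,a_q)$ of even length $q\ge2$ and a
tuple $\bj=(j_1,\dots,j_q)$ of distinct sites, let
$O_{\ba,\bj}=c_{j_1}^{a_1}\cdots c_{j_q}^{a_q}$. Then
\begin{equation}\label{eq:V}
V_N=\sum_{\ba}\sqrt{\frac{\gamma_\ba}{2N^{q-1}}}\ \sum_{\bj}
\big(g_{\ba,\bj}\,O_{\ba,\bj}+\overline{g_{\ba,\bj}}\,O_{\ba,\bj}^*\big),
\qquad
\eta(x)=\sum_\ba\gamma_\ba\,x_{a_1}\cdots x_{a_q}.
\end{equation}
The $g_{\ba,\bj}$ are standard complex Gaussian variables, $\E|g_{\ba,\bj}|^2=1$,
independent of each other and of $U$. We call $\eta$ the \emph{covariance} of $V_N$. The
following assumption is in force throughout.

\begin{assumption}\label{ass:1}
\begin{enumerate}
\item In the standard basis, $S$ is diagonal with entries in $[-1,1]$, and $h$ is real
symmetric with non-positive off-diagonal entries. Moreover, $h$ commutes with every
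$\mathsf n_\alpha$.
\item $\zeta'(1)=\sum_p2p\,\beta_{2p}^2<\infty$.
\item $\gamma_\ba=\gamma_{\bar\ba}\ge0$, and only finitely many $\gamma_\ba$ are non-zero.
\end{enumerate}
\end{assumption}

In particular $\eta(\bar x)=\eta(x)$. Let $\gamma^{\mathrm s}_\ba$ be the average of
$\gamma$ over the $2^q$ words obtained from $\ba$ by reversing the signs of some of its
letters. The interaction $V_N^{\mathrm s}$ with these coefficients has the
\emph{symmetrised covariance}
\[
\etas(x)=\eta\big(\tfrac12(x+\bar x)\big).
\]
We call the pair $(h,S)$ \emph{particle--hole symmetric} if there is a unitary $R$ on
$\C^d$ with the following property. The automorphism $\vartheta$ that conjugates the local
spin by $R$ and exchanges each $c_\alpha$ with $c_\alpha^*$ satisfies $\vartheta(h)=h$ and
$\vartheta(S)\in\{S,-S\}$.

\begin{assumption}\label{ass:2}
One of the following holds.
\begin{enumerate}
\item[\textup{(C)}] $\eta$ is convex on $[0,1]^\A$. In this case put $\eta_\circ=\eta$.
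\item[\textup{(P)}] $(h,S)$ is particle--hole symmetric, $\etas$ is convex on $[0,1]^\A$,
and $\eta\le\etas$ there. In this case put $\eta_\circ=\etas$.
\end{enumerate}
\end{assumption}

For one flavour, the Majorana SYK interaction of order $q$ has $\eta=J^2(x_++x_-)^q$ and
satisfies (C). The charge-conserving SYK interaction has $\eta=J^2(x_+x_-)^{q/2}$. For
$q=2$ it is hopping with complex Gaussian amplitudes of variance $J^2/N$. This covariance
is not convex, but it meets the requirements in (P) by the inequality between the
arithmetic and geometric means. The same is true for sums of such terms over flavours and
orders.

\subsection{Baths and functional integral}

Let $\Omega\subset\R$ be a finite set of levels and let $w=(w_{\alpha\omega})$ be real
amplitudes. We attach to each $c_{j\alpha}$ new fermionic modes $f_{j\alpha\omega}$,
$\omega\in\Omega$, with the Hamiltonian
\begin{equation}\label{eq:B}
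B_N(w)=\sum_{j,\alpha,\omega}\Big[\omega f_{j\alpha\omega}^*f_{j\alpha\omega}
+\ln(1+e^{-\omega})
+w_{\alpha\omega}\big(c_{j\alpha}^*f_{j\alpha\omega}+f_{j\alpha\omega}^*c_{j\alpha}\big)\Big].
\end{equation}
Thanks to the constant, a mode of amplitude zero does not change the partition function.
A \emph{bath} is the array of weights $y_{\alpha\omega}=w_{\alpha\omega}^2$. It is
\emph{even} if $y_{\alpha,-\omega}=y_{\alpha\omega}$. Its hybridisation function
$\Delta^y:(0,1)\to\R^\A$ is
\[
\Delta^y_{(\alpha,\pm)}(\tau)=\sum_\omega y_{\alpha\omega}\,k_{\pm\omega}(\tau),
\qquad k_\omega(\tau)=\frac{e^{-\omega\tau}}{1+e^{-\omega}}=k_{-\omega}(1-\tau).
\]
Let $\mathcal B$ be the set of baths, with arbitrary finite $\Omega$, such that
\[
\sum_\omega y_{\alpha\omega}\le M_\alpha\coloneqq\partial_{(\alpha,+)}\eta(1,\dots,1)
\qquad\text{for all }\alpha .
\]
The numbers $M_\alpha$ are the same for $\eta$ and $\etas$. The cost of a bath is
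\begin{equation}\label{eq:I}
I(y)=\frac12\int_0^1\eta_\circ^*\big(\Delta^y(\tau)\big)\,d\tau,
\qquad \eta_\circ^*(\Delta)=\max_{x\in[0,1]^\A}\big(\Delta\cdot x-\eta_\circ(x)\big).
\end{equation}

A site with its bath has no sign problem. The reason, known from impurity models
\cite{Yoo}, is that a bath can be arranged as a chain.

\begin{lemma}\label{lem:path}
Let $h_y=h+B_1(\sqrt y)$, and let $P_s$ be the spectral projections of $S$. There is a
finite positive measure $\nu_y$ on right-continuous paths
$\xi:[0,1)\to\operatorname{spec}S$ with finitely many jumps such that, for
$t_1<\dots<t_r$,
\[
\nu_y\big(\xi(t_1)=s_1,\dots,\xi(t_r)=s_r\big)
=\Tr\big(e^{-t_1h_y}P_{s_1}e^{-(t_2-t_1)h_y}\cdots P_{s_r}e^{-(1-t_r)h_y}\big).
\]
Moreover,
\begin{equation}\label{eq:FK}
\Tr e^{-U(S_1,\dots,S_N)-\sum_jh_j-B_N(\sqrt y)}
=\int\exp\Big(-\int_0^1U(\bxi(t))\,dt\Big)\,\nu_y^{\otimes N}(d\bxi).
\end{equation}
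\end{lemma}

\begin{proof}
For fixed $j$ and $\alpha$, the one-particle matrix of \eqref{eq:B} is real symmetric.
Householder's reduction makes it tridiagonal by an orthogonal transformation of the
$f$-modes alone, with $c_{j\alpha}$ as the first mode. After changing signs of the new
bath modes, its off-diagonal entries are non-positive. Order all modes by site, then by
flavour, then by position in the chain. Hopping now connects only consecutive modes, so it
carries no Jordan--Wigner sign in the occupation basis.

In this basis $h_y$ has non-positive off-diagonal entries and $S$ is diagonal.
Furthermore, $\sum_jh_j+B_N(\sqrt y)$ is a sum of $N$ copies of $h_y$ acting on different
tensor factors. The Dyson expansion of $e^{-h_y}$ in the off-diagonal part defines a
positive measure of mass $\Tr e^{-h_y}$ on closed jump paths of basis vectors. Let $\nu_y$
be its image under the map that records the value of $S$. The same expansion for $N$ sites
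gives \eqref{eq:FK}.
\end{proof}

\subsection{Parisi functional}

We use the functional of \cite{MW1} with a general path measure. Let $\mathcal D$ be the
set of symmetric kernels $\varrho:(0,1)^2\to[-1,1]$ that define non-negative operators on
$L^2(0,1)$, ordered as operators. Functions are applied to kernels pointwise, and
\[
\Theta(\varrho)=\int_0^1\!\!\int_0^1\big[\varrho\,\zeta'(\varrho)-\zeta(\varrho)\big](s,t)\,ds\,dt .
\]
By the Schur product theorem, the operator $\zeta'(\varrho)$ and the number
$\Theta(\varrho)$ are non-negative and increasing in $\varrho\in\mathcal D$
\cite[App.~A]{MW1}.

An order parameter $\pi\in\Pi$ consists of numbers $0=m_0<m_1<\dots<m_{r+1}=1$ and kernels
$\pi_0\le\dots\le\pi_r$ in $\mathcal D$. Let $(\mu_\iota)_{\iota\in\mathbb N^r}$ be the
Ruelle probability cascade with parameters $m_1,\dots,m_r$ \cite[Ch.~2]{Pa13}. Write
$\iota\wedge\iota'$ for the length of the common initial segment of $\iota$ and $\iota'$.
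Let $z_\iota$ be centred Gaussian vectors in $L^2(0,1)$, independent of the cascade, with
\[
\E\,\langle z_\iota,\xi\rangle\langle z_{\iota'},\xi'\rangle
=\langle\xi,\zeta'(\pi_{\iota\wedge\iota'})\xi'\rangle .
\]
For a finite path measure $\nu$ and $\varrho\in\mathcal D$, define
\begin{multline}\label{eq:P}
\mathcal P(\nu;\varrho,\pi)=\E\ln\sum_\iota\mu_\iota\int
\exp\Big(\langle z_\iota,\xi\rangle
+\tfrac12\big\langle\xi,[\zeta'(\varrho)-\zeta'(\pi_r)]\xi\big\rangle\Big)\nu(d\xi)\\
+\frac12\sum_{l=0}^r(m_{l+1}-m_l)\,\Theta(\pi_l)-\frac12\Theta(\varrho).
\end{multline}

\section{Main results}\label{sec:main}

\subsection{Parisi formula for itinerant glasses}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, almost surely and in the mean,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1N\ln\Tr e^{-H_N}
=\sup_{y\in\mathcal B}\ \sup_{\varrho\in\mathcal D}\ \inf_{\pi\in\Pi}\
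\big[\mathcal P(\nu_y;\varrho,\pi)-I(y)\big].
\end{equation}
If $\eta_\circ=\etas$, the first supremum may be restricted to even baths.
\end{theorem}

There is no restriction on the strength of any coupling. The proof is completed in
Section~\ref{sec:proof}. We first describe some special cases.

\medskip\noindent
\textbf{Transversal field models:} Take $d=2$ and $n=0$. Let $S=\sigma^z$ and let $h$ be
a longitudinal field plus $-b\sigma^x$ with $b\ge0$. Then there is no bath, and the path
measure is that of \cite{MW1} up to normalisation. In the notation of that paper,
\eqref{eq:P} is $\mathcal P(\pi,x)-\frac12\zeta^*(2x)$ at $2x=d\zeta(\varrho)$. Thus
\eqref{eq:main} is the formula of \cite[Thm.~2.1]{MW1}, with the multiplier $x$
parametrised by the self-overlap.

\medskip\noindent
\textbf{A glass driven by SYK interactions:} Take $d=n=1$ and $S=2\mathsf n-1$. Let $h$ be
any real multiple of $S$, and let $\eta=J^2(x_++x_-)^q$. This is an Ising glass in a
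longitudinal field, with an SYK Hamiltonian in place of the transversal field. It falls
under (C).

\medskip\noindent
\textbf{Electron glass at half filling:} Take $d=n=1$, $S=2\mathsf n-1$, $h=0$ and
$\eta=J^2x_+x_-$. These are spinless fermions with random hopping and random density
interactions, cf.\ \cite{PD}. Here (P) holds, and \eqref{eq:main} becomes
\[
\sup_y\ \sup_{\varrho\in\mathcal D}\ \inf_{\pi\in\Pi}
\Big[\mathcal P(\nu_y;\varrho,\pi)
-\frac1{2J^2}\int_0^1\Big(\sum_\omega y_\omega k_\omega(\tau)\Big)^2d\tau\Big],
\]
where $y$ ranges over the even baths of total weight at most $J^2$. The quadratic cost is
the one in Kotliar's functional for dynamical mean-field theory \cite{Ko}.

\medskip\noindent
\textbf{Metallic Ising glasses at half filling:} Take $n=2$ and
$\eta=J^2\sum_\alpha x_{(\alpha,+)}x_{(\alpha,-)}$, so that the two flavours hop with
independent amplitudes. Condition (P) holds for local moments coupled to a Hubbard band,
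cf.\ \cite{SRO,SG}:
\[
d=2,\qquad S=\sigma^z,\qquad
h=-b\sigma^x+J_K\,\sigma^z(\mathsf n_1-\mathsf n_2)
+u\big(\mathsf n_1-\tfrac12\big)\big(\mathsf n_2-\tfrac12\big),
\]
with $R=\sigma^x$, $b\ge0$ and real $J_K,u$. It also holds if the electrons themselves
form the glass, that is, for $d=1$, $S=\mathsf n_1-\mathsf n_2$ and
$h=u(\mathsf n_1-\frac12)(\mathsf n_2-\frac12)$.

\subsection{Replacing the fermionic disorder}

Theorem~\ref{thm:main} rests on two comparison results. The first does not need the rest
of the Hamiltonian to be of mean-field type. We call
\[
K_N=U(S_1,\dots,S_N)+K_N^0
\]
a \emph{background} if $K_N^0$ is deterministic, self-adjoint and even, and
$L\coloneqq\sup_{N,j,\alpha}\|[K_N^0,c_{j\alpha}]\|$ is finite. This allows arbitrary
interactions among the local spins, and bounded finite-range even interactions that
involve the fermions.

\begin{theorem}\label{thm:bath}
Let $K_N$ be a background and assume \textup{(C)}. Then
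\[
\lim_{N\to\infty}\Big\{\frac1N\E\ln\Tr e^{-K_N-V_N}
-\sup_{y\in\mathcal B}\Big[\frac1N\E\ln\Tr e^{-K_N-B_N(\sqrt y)}-I(y)\Big]\Big\}=0 .
\]
If $\eta=\etas$, the same holds with the supremum restricted to even baths.
\end{theorem}

The second result reduces the non-convex case (P) to the convex one.

\begin{theorem}\label{thm:sym}
Let $K_N=U(S_1,\dots,S_N)+\sum_jh_j$ with $(h,S)$ particle--hole symmetric, and let
$\eta\le\etas$ on $[0,1]^\A$. Then
\[
\lim_{N\to\infty}\frac1N\Big\{\E\ln\Tr e^{-K_N-V_N}-\E\ln\Tr e^{-K_N-V_N^{\mathrm s}}\Big\}=0 .
\]
\end{theorem}

Several ingredients of the proofs come from earlier work. The harmlessness of annealing
fermionic disorder is the observation of \cite{ACKK}. The use of weakly coupled auxiliary
fermions to factorise time-ordered correlations is due to He \cite{He}. We need it with an
arbitrary background and further insertions, and prove that version in
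Section~\ref{sec:fact}. Theorem~\ref{thm:bath} is a Hopf--Lax formula in the spirit of
\cite{MP,C1}. Its proof uses that the pressure is convex in the amplitudes $w$, although
it need not be convex in the weights $y$. Theorem~\ref{thm:sym} ends with a Gronwall
argument of the kind used in \cite{GT,Ta}. What makes that argument available here is
Lemma~\ref{lem:finite}, which bounds the particle--hole asymmetry of the Green function by
finitely many of its moments.

\subsection{Limitations and open problems}

We do not treat charge-conserving interactions without particle--hole symmetry. Since
distinct words in \eqref{eq:V} have independent couplings, we also do not treat several
flavours that share one hopping matrix. Heisenberg couplings of the local spins and
spin-flip Kondo terms are allowed in Theorem~\ref{thm:bath}, but we obtain no Parisi
formula for them. Finally, we make no claim about the uniqueness of optimisers in
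\eqref{eq:main}.

\section{Factorisation results}\label{sec:fact}

In this section $K_N$ is a background. The goal is Proposition~\ref{prop:sub}, which
expresses a subgradient of the limiting pressure through a single Green function.
Constants $C$ are independent of $N$ and may change from line to line.

\subsection{Enriched pressure}

Let $V_N^{(1)},V_N^{(2)}$ be independent interactions of the form \eqref{eq:V}, with
coefficients $\gamma^{(i)}$ and covariances $\eta_i$. For $x\in\R^2$ and amplitudes $w$ on
a fixed set $\Omega$, put
\begin{equation}\label{eq:Hxw}
H=K_N+x_1V_N^{(1)}+x_2V_N^{(2)}+B_N(w),\qquad
\phi_N=\frac1N\ln\E_V\Tr e^{-H},\qquad \Phi_N=\E_U\,\phi_N .
\end{equation}
Here $\E_V$ and $\E_U$ average over the fermionic disorder and over the glass. Since
mixtures of log-convex functions are log-convex, $\phi_N$ and $\Phi_N$ are convex in
$(x,w)$. We write $\rho=e^{-H}/\Tr e^{-H}$ and $\langle X\rangle=\Tr\rho X$, and use
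\[
(X,X)=\int_0^1\Tr\big(X^*\rho^\tau X\rho^{1-\tau}\big)d\tau,\qquad
\bE_V[\,\cdot\,]=\frac{\E_V[(\,\cdot\,)\Tr e^{-H}]}{\E_V\Tr e^{-H}},\qquad
\bE=\E_U\bE_V .
\]
H\"older's inequality for Schatten norms will be used without comment. It gives
$|\Tr(X_1\rho^{t_1}\cdots X_r\rho^{t_r})|\le\prod_i\|X_i\|$ whenever $t_i\ge0$ and
$\sum_it_i=1$.

Consider one Gaussian term $zO+\bar zO^*$ of $H$, of variance $s=\E|z|^2$. Gaussian
integration by parts gives
\begin{equation}\label{eq:heat}
\frac{d}{ds}\E_VF=\E_V\,\partial_z\partial_{\bar z}F
\end{equation}
for $F=\Tr e^{-H}$ and for $F=\Tr(Xe^{-\tau H}X'e^{-(1-\tau)H})$. By Duhamel's formula,
$\partial_z\partial_{\bar z}$ inserts $O$ and $O^*$ at two times, which are integrated
over $[0,1]^2$. In particular,
\begin{equation}\label{eq:dx}
\partial_{x_i}\Phi_N=x_i\sum_\ba\frac{\gamma_\ba^{(i)}}{N^q}\sum_\bj
\int_0^1\bE\Tr\big(O_{\ba,\bj}\,\rho^\tau O_{\ba,\bj}^*\,\rho^{1-\tau}\big)d\tau .
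\end{equation}

A \emph{modification} of $H$ is obtained by changing the variances of the fermionic
Gaussian terms that contain site $1$, keeping them of size $O(N^{1-q})$. By
\eqref{eq:heat}, this changes $\phi_N$ by at most $C/N$, uniformly in $U$ and in the bath.

\begin{lemma}\label{lem:apriori}
The following bounds hold for $H$ and its modifications, with constants that are locally
uniform in $x$ and independent of $\Omega$ and $w$.
\begin{enumerate}
\item $0\le\Phi_N-N^{-1}\E\ln\Tr e^{-H}\le C/N$.
\item $\E_U|\phi_N-\Phi_N|^2\le\zeta(1)/N$.
\item $\kappa_{j\alpha}\coloneqq\langle[c_{j\alpha}^*,[H,c_{j\alpha}]]\rangle$ satisfies
$\bE\,\kappa_{j\alpha}\le C(1+|w|)$, where $|w|$ is the Euclidean norm.
\end{enumerate}
\end{lemma}

\begin{proof}
1.~The anticommutation relations give $\|\sum_ju_jc_j^a\|=|u|$ for $u\in\C^N$. Hence
$\sum_j|\langle c_j^aY\rangle|^2\le\|Y\|^2$ for every $Y$, and so
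$\sum_\bj|\langle O_{\ba,\bj}\rangle|^2\le N^{q-1}$. The gradient of $\ln\Tr e^{-H}$ in
the variables $g_{\ba,\bj}$ is therefore bounded independently of $N$. Jensen's inequality
and Gaussian concentration give the claim.

2.~The function $N\phi_N$ is $1$-Lipschitz in $U$ for the supremum norm on
$(\operatorname{spec}S)^N$, and $\Var U(\boldsymbol\sigma)\le N\zeta(1)$. Apply the
Gaussian Poincar\'e inequality.

3.~The terms $K_N^0$ and $B_N(w)$ contribute at most $2L+2|w|$. A Gaussian term, of the
glass or of the fermions, contributes only if it contains site $j$. Integrating by parts
in its coupling bounds its contribution to $\bE\,\kappa_{j\alpha}$ by an absolute constant
times its variance. The variances of the terms containing $j$ add up to at most
$\zeta'(1)+C$.
\end{proof}

The Green function $G_N:(0,1)\to[0,1]^\A$ is
\[
G_{N,a}(\tau)=\frac1N\sum_j\bE\Tr\big(c_j^a\rho^\tau c_j^{\bar a}\rho^{1-\tau}\big)
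=G_{N,\bar a}(1-\tau).
\]
For eigenvalues $p,p'$ of $\rho$ one has
$p^{1-\tau}p'^{\,\tau}=(p+p')\,k_{\ln(p/p')}(\tau)$. Together with $\{c,c^*\}=1$, this
shows that $G_N$ belongs to the class $\mathcal G$ of functions
\begin{equation}\label{eq:lehmann}
G_{(\alpha,\pm)}=\int k_{\pm\omega}\,\chi_\alpha(d\omega),
\qquad\chi_\alpha\ge0,\quad\chi_\alpha(\R)\le1 .
\end{equation}
For $0<\tau<1$ we have $k_\omega(\tau)\to0$ as $|\omega|\to\infty$. By vague compactness,
every sequence in $\mathcal G$ thus has a subsequence that converges pointwise to an
element of $\mathcal G$.

\subsection{Moving operators in imaginary time}

We use the three-lines theorem for Schatten norms \cite[Ch.~2]{Si}. If $F$ is a bounded
analytic matrix function on $0\le\operatorname{Re}z\le1$, then for $0<\theta\le1$
\begin{equation}\label{eq:stein}
\|F(\theta)\|_{2/\theta}\le
\Big(\sup_{\operatorname{Re}z=0}\|F(z)\|\Big)^{1-\theta}
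\Big(\sup_{\operatorname{Re}z=1}\|F(z)\|_2\Big)^{\theta}.
\end{equation}

\begin{lemma}\label{lem:move}
For $X\in\{c_{j\alpha},c_{j\alpha}^*\}$ and $0<\delta\le\ell\le1/2$,
\[
\big\|\rho^\delta X\rho^{\ell-\delta}-X\rho^\ell\big\|_{1/\ell}
\le4\big((1+\kappa_{j\alpha})\,\delta/\ell\big)^\ell .
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\rho$ with eigenvalues $p_i$, and put
$\Lambda_{il}=|\ln(p_i/p_l)|$. Then
\[
\sum_{i,l}|X_{il}|^2(p_i+p_l)=1,\qquad
\sum_{i,l}|X_{il}|^2\,|p_i-p_l|\,\Lambda_{il}=\kappa_{j\alpha}.
\]
Let $u=\delta/\ell$ and
$F(z)=(1+z)^{-1}\big(\rho^{zu/2}X\rho^{z(1-u)/2}-X\rho^{z/2}\big)$. On
$\operatorname{Re}z=0$ we have $\|F(z)\|\le2$.

Let $\operatorname{Re}z=1$ and $p=\max(p_i,p_l)$. The number
$p_i^{zu/2}p_l^{z(1-u)/2}-p_l^{z/2}$ is bounded by $2\sqrt p$. Differentiating in $u$
shows that it is also bounded by $\sqrt p\,|z|u\Lambda_{il}/2$. Its squared modulus is
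thus at most
\[
|z|\,u\,p\,\Lambda_{il}\le|z|\,u\,\big(|p_i-p_l|\Lambda_{il}+p\big),
\]
where we used $\Lambda e^{-\Lambda}\le1$. Hence $\|F(z)\|_2^2\le u(1+\kappa_{j\alpha})$.
Now apply \eqref{eq:stein} with $\theta=2\ell$.
\end{proof}

A \emph{string} is a finite product of operators $c_j^a$ and of powers $\rho^t$ with
$t\ge0$. Its \emph{length} is the sum of the exponents, and its \emph{degree} is the
number of fermion operators. Let $W$ be a string of length one. For all but finitely many
$u\in(0,1)$ it splits uniquely as $W=W_{<u}W_{>u}$, with $W_{<u}$ of length $u$. Put
\[
F_j^a(u)=(-1)^{\deg W_{<u}}\Tr\big(c_j^a\,W_{<u}\,c_j^{\bar a}\,W_{>u}\big).
\]

\begin{lemma}\label{lem:pull}
Let $f$ be a bath mode of level $\omega$, coupled to $c=c_{j\alpha}$ with amplitude $w$.
If $W$ has length one and even degree, then
\[
\Tr(c^*fW)=-w\int_0^1k_\omega F_j^{(\alpha,+)}\,du,\qquad
\Tr(f^*cW)=-w\int_0^1k_{-\omega}F_j^{(\alpha,-)}\,du .
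\]
\end{lemma}

\begin{proof}
Let $\varphi(u)=(-1)^{\deg W_{<u}}\Tr(c^*W_{<u}fW_{>u})$. This function extends
continuously to $[0,1]$, because $f$ anticommutes with every fermion operator in $W$. Its
boundary values are $\varphi(0)=\Tr(c^*fW)$ and $\varphi(1)=\Tr(fc^*W)=-\varphi(0)$. From
$[H,f]=-\omega f-wc$ we get $\varphi'=\omega\varphi+wF_j^{(\alpha,+)}$. Integrating
$(e^{-\omega u}\varphi)'$ over $[0,1]$ gives the first identity. The substitution
$c\to c^*$, $f\to-f^*$, $\omega\to-\omega$ gives the second.
\end{proof}

The choice $W=\rho$ yields
\begin{equation}\label{eq:dw}
\partial_{w_{\alpha\omega}}\Phi_N=2w_{\alpha\omega}\int_0^1k_\omega\,G_{N,(\alpha,+)}\,d\tau .
\end{equation}
As a function of $y=w^2$, the derivative of $\Phi_N$ in a direction $z$ is therefore
$\frac12\int\Delta^z\cdot G_N$. With $\|\Delta\|_1=\sum_a\int|\Delta_a|$, it follows that
\begin{equation}\label{eq:lip}
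\big|\Phi_N(x,\sqrt y)-\Phi_N(x,\sqrt{y'})\big|\le\tfrac12\|\Delta^y-\Delta^{y'}\|_1 .
\end{equation}

\subsection{Probe and factorisation}

We add to $H$ a second bath, the \emph{probe}. It has its own modes, the levels
$0,1,\dots,\lfloor\ln N\rfloor$, and amplitudes
$\tilde w_{\alpha\omega}\in J_N\coloneqq[1/\ln N,2/\ln N]$. The preceding results apply to
the enlarged Hamiltonian. Since $|\tilde w|\to0$, the probe changes $\Phi_N$ by $o(1)$,
uniformly in $(x,w)$.

In this subsection $\rho$, $\phi_N$, $\Phi_N$ and $G_N$ include the probe, and
$f_{j\alpha\omega}$ denotes its modes. Define
\[
A_{\alpha\omega}=\frac1N\sum_jc_{j\alpha}^*f_{j\alpha\omega}
+\tilde w_{\alpha\omega}\int_0^1k_\omega\,G_{N,(\alpha,+)}\,d\tau .
\]
The function $G_N$ in this definition is always that of the unmodified Hamiltonian.

\begin{lemma}\label{lem:probe}
Let $\widehat\bE$ be the expectation $\bE$ associated with $H$ or with a modification of
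it. For large $N$, the average of
$\sum_{\alpha,\omega}\widehat\bE(A_{\alpha\omega},A_{\alpha\omega})$ over independent
uniform $\tilde w_{\alpha\omega}\in J_N$ is at most $N^{-1/5}$. This is uniform over
modifications whose variances obey a common bound $CN^{1-q}$.
\end{lemma}

\begin{proof}
Fix $\alpha,\omega$ and all probe amplitudes except $s=\tilde w_{\alpha\omega}$. Primes
denote derivatives in $s$, and $\hat\phi$ is the function $\phi_N$ of the Hamiltonian under
consideration. Write $N^{-1}\sum_jc_{j\alpha}^*f_{j\alpha\omega}=\frac12(A_1-iA_2)$, with
$A_1,A_2$ self-adjoint and of norm at most one.

The coupling to this level is $NsA_1$. If we replace it by $N(s_1A_1+s_2A_2)$, a change of
phase of the modes $f_{j\alpha\omega}$ shows that $\hat\phi$ depends only on
$s_1^2+s_2^2$. Its first and second derivatives at $(s,0)$ give
\[
\widehat\bE_V\langle A_1\rangle=-\hat\phi',\qquad
\widehat\bE_V(A_1+\hat\phi',A_1+\hat\phi')=\frac{\hat\phi''}N,\qquad
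\widehat\bE_V(A_2,A_2)=\frac{\hat\phi'}{Ns}.
\]
By \eqref{eq:dw}, $2A_{\alpha\omega}=A_1+\Phi_N'-iA_2$. Hence
\[
4\,\widehat\bE_V(A_{\alpha\omega},A_{\alpha\omega})
=\frac{\hat\phi''}N+\frac{\hat\phi'}{Ns}+(\hat\phi'-\Phi_N')^2 .
\]
Both $\hat\phi$ and $\Phi_N$ are convex and $1$-Lipschitz in $s$. The first two terms
therefore integrate over $J_N$ to at most $3/N$. Integration by parts bounds the integral
of the third by $8\sup_{J_N}|\hat\phi-\Phi_N|$.

For each $s$ we have $\E_U|\hat\phi-\Phi_N|\le CN^{-1/2}$ by Lemma~\ref{lem:apriori}. A
grid of mesh $N^{-1/4}$ then shows that the supremum has expectation at most $CN^{-1/4}$.
Dividing by $|J_N|$ and summing over $\alpha,\omega$ gives the bound
$CN^{-1/4}(\ln N)^2$.
\end{proof}

\begin{lemma}\label{lem:fact}
For each $N$, let $\widehat\bE$ be as in Lemma~\ref{lem:probe}, or an average of such
expectations. Suppose that the probe amplitudes are chosen so that
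\begin{equation}\label{eq:adm}
\sum_{\alpha,\omega}\widehat\bE(A_{\alpha\omega},A_{\alpha\omega})\le2N^{-1/5},
\end{equation}
and that $G_N\to G$ pointwise along a subsequence. Fix $a\in\A$, $\tau\in(0,1)$ and
$0<\ell\le(1-\tau)/2$. Then, along this subsequence,
\begin{equation}\label{eq:fact}
\widehat\bE\,\Big|\frac1N\sum_j\Tr\big(c_j^aP\,c_j^{\bar a}Q\big)
-(-1)^{\deg P}G_a(\tau)\Tr(PQ)\Big|\longrightarrow0 .
\end{equation}
The convergence is uniform over strings $P$ of length $\tau$ and
$Q=\rho^\ell Q'\rho^\ell$ of length $1-\tau$, where $Q'$ is a string and $\deg P+\deg Q$
is even.
\end{lemma}

\begin{proof}
We treat $a=(\alpha,+)$. For $a=(\alpha,-)$, replace $A_{\alpha\omega}$ by its adjoint and
$k_\omega$ by $k_{-\omega}$.

Fix $0<\delta\le\ell/2$ and let $W=\rho^\delta P\rho^\ell Q'\rho^{\ell-\delta}$, so that
$\Tr W=\Tr(PQ)$. The random function
\[
E(u)=\frac1N\sum_jF_j^a(u)-G_{N,a}(u)\Tr(PQ)
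\]
is bounded by $2$. By Lemma~\ref{lem:pull},
$\tilde w_{\alpha\omega}\int k_\omega E=-\Tr(A_{\alpha\omega}W)$. The string $W$ begins and
ends with $\rho^\delta$. Applying \eqref{eq:stein} to
$\rho^{z/4}A_{\alpha\omega}\rho^{z/4}$, and using $\|A_{\alpha\omega}\|\le2$ for large $N$,
we get
\[
|\Tr(A_{\alpha\omega}W)|\le\|\rho^\delta A_{\alpha\omega}\rho^\delta\|_{1/(2\delta)}
\le2\,\|\rho^{1/4}A_{\alpha\omega}\rho^{1/4}\|_2^{4\delta}
\le2\,(A_{\alpha\omega},A_{\alpha\omega})^{2\delta}.
\]
The last step holds because the geometric mean of two eigenvalues of $\rho$ is at most
their logarithmic mean. By \eqref{eq:adm} and Jensen's inequality, for each fixed integer
$\omega\ge0$,
\[
\widehat\bE\Big|\int_0^1k_\omega E\,du\Big|\le2\,(\ln N)\,(2N^{-1/5})^{2\delta}\longrightarrow0 .
\]
These $k_\omega$ span the polynomials in $e^{-u}$, which are dense in $L^1(0,1)$. Since
$|E|\le2$, it follows that
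\begin{equation}\label{eq:window}
\widehat\bE\,\Big|\frac1\delta\int_{\tau+\delta}^{\tau+2\delta}E(u)\,du\Big|\longrightarrow0,
\end{equation}
uniformly in $P$ and $Q$.

For $u=\tau+\delta+\delta'$ with $0<\delta'<\delta$ we have
\[
(-1)^{\deg P}F_j^a(u)=\Tr\Big(\big[\rho^{\ell-\delta}c_j^a\rho^\delta\big]\,P\,
\big[\rho^{\delta'}c_j^{\bar a}\rho^{\ell-\delta'}\big]\,Q'\Big).
\]
Replacing the two brackets by $\rho^\ell c_j^a$ and $c_j^{\bar a}\rho^\ell$ turns the right
side into $\Tr(c_j^aPc_j^{\bar a}Q)$. By Lemma~\ref{lem:move}, its adjoint version and
Lemma~\ref{lem:apriori}, the error has expectation at most $C(\delta/\ell)^\ell$.
Together with \eqref{eq:window}, this bounds the upper limit of \eqref{eq:fact} by
\[
C(\delta/\ell)^\ell+\frac1\delta\int_{\tau+\delta}^{\tau+2\delta}|G_a(u)-G_a(\tau)|\,du .
\]
Since $G$ is continuous on $(0,1)$, this vanishes as $\delta\downarrow0$.
\end{proof}

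\subsection{Subgradients of the limiting pressure}

We return to the function $\Phi_N$ without the probe. By \eqref{eq:dx} and \eqref{eq:dw},
every subsequence has a further subsequence along which $\Phi_N-\Phi_N(0,0)$ converges
locally uniformly to a convex function $\Phi$. This limit is Lipschitz in the variables
$x_i^2$ and $w_{\alpha\omega}^2$. Fix such a subsequence.

We call $G\in\mathcal G$ an \emph{equilibrium Green function} at $(x,w)$ if it is a
pointwise limit, along a further subsequence, of functions $G_N$ computed with probe
amplitudes that satisfy \eqref{eq:adm} for $\widehat\bE=\bE$. By Lemma~\ref{lem:probe},
there is at least one at every point.

\begin{proposition}\label{prop:sub}
Let $G$ be an equilibrium Green function at $(x,w)$. Then, for all $(x',w')$,
\begin{equation}\label{eq:sub}
\Phi(x',w')\ge\Phi(x,w)+\sum_{i}x_i(x_i'-x_i)\int_0^1\eta_i(G)\,d\tau
+2\sum_{\alpha,\omega}w_{\alpha\omega}(w'_{\alpha\omega}-w_{\alpha\omega})
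\int_0^1k_\omega G_{(\alpha,+)}\,d\tau .
\end{equation}
\end{proposition}

\begin{proof}
Keep the chosen probe amplitudes fixed. The pressures with the probe are convex in $(x,w)$
and, after subtracting $\Phi_N(0,0)$, converge to $\Phi$. It is thus enough to compute the
limit of their gradients at $(x,w)$. For the $w$-derivatives use \eqref{eq:dw}.

In \eqref{eq:dx} we may sum over all tuples $\bj$, at the price of an error $O(1/N)$. The
summand is
\[
\Tr\big(c_{j_1}^{a_1}\cdots c_{j_q}^{a_q}\,\rho^\tau\,
c_{j_q}^{\bar a_q}\cdots c_{j_1}^{\bar a_1}\,\rho^{1-\tau}\big).
\]
Apply Lemma~\ref{lem:fact} to the sums over $j_1,\dots,j_q$ in this order. Each time
$Q=\rho^{1-\tau}$ and $P$ has even degree. The average over $\bj$ therefore tends to
$\prod_lG_{a_l}(\tau)$. Dominated convergence in $\tau$ finishes the proof.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:bath}}

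We use \eqref{eq:Hxw} with $V_N^{(1)}=V_N$ and $V_N^{(2)}=0$. By
Lemma~\ref{lem:apriori}, the quenched pressure may be replaced by $\Phi_N$.

\medskip\noindent
\textit{Reduction to finitely many levels:} Fix $\varepsilon>0$. The map
$\omega\mapsto k_\omega\in L^1(0,1)$ is continuous and vanishes at $\pm\infty$. Hence there
are a finite symmetric set $\Omega$ and an odd measurable map $r:\R\to\Omega$ with
$\|k_\omega-k_{r(\omega)}\|_{L^1}\le\varepsilon$ for all $\omega$. Let $\mathcal B_\Omega$
be the compact convex set of baths in $\mathcal B$ with levels in $\Omega$.

Pushing a bath in $\mathcal B$ forward by $r$ gives a bath in $\mathcal B_\Omega$ and
changes $\Delta^y$ by at most $C\varepsilon$ in $L^1$. Here and in the rest of this proof,
$C$ depends only on $\eta$. The function $\eta^*$ is convex and $1$-Lipschitz for the
$\ell^1$-norm. With \eqref{eq:lip}, we see that replacing $\mathcal B$ by
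$\mathcal B_\Omega$ changes the supremum in the theorem by at most $C\varepsilon$,
uniformly in $N$.

Let $\Phi$ be any subsequential limit and put $\Psi(t,y)=\Phi(\sqrt t,\sqrt y)$. It remains
to show that
\begin{equation}\label{eq:goal}
0\le\Psi(1,0)-\max_{z\in\mathcal B_\Omega}\big[\Psi(0,z)-I(z)\big]\le C\varepsilon .
\end{equation}
Suppose that $t$ and all $y_{\alpha\omega}$ are positive. By Proposition~\ref{prop:sub},
there is $G\in\mathcal G$ such that, for every direction $(s,z)$,
\begin{equation}\label{eq:dir}
\Psi(t+\delta s,y+\delta z)\ge\Psi(t,y)
+\frac\delta2\int_0^1\big[s\,\eta(G)+\Delta^z\cdot G\big]d\tau+o(\delta),
\qquad\delta\downarrow0 .
\end{equation}
To stay in this region we add a small $\lambda>0$ to all weights. We write $\one$ for the
array whose entries all equal one.

\medskip\noindent
\textit{Lower bound:} Let $z\in\mathcal B_\Omega$. The function
$t\mapsto\Psi(t,\lambda\one+(1-t)z)$ is Lipschitz. By \eqref{eq:dir} and the definition of
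$\eta^*$, its derivative is almost everywhere at least
\[
\frac12\int_0^1\big[\eta(G)-\Delta^z\cdot G\big]d\tau\ge-I(z).
\]
Integrating over $t\in[0,1]$ and letting $\lambda\downarrow0$ gives the first inequality in
\eqref{eq:goal}.

\medskip\noindent
\textit{Upper bound:} We first show that, for each $G\in\mathcal G$, the function
$\nabla\eta(G)$ is close to a hybridisation function. The identity
\[
k_\omega k_{\omega'}=\frac{1+e^{-\omega-\omega'}}{(1+e^{-\omega})(1+e^{-\omega'})}\,k_{\omega+\omega'}
\]
has a prefactor in $(0,1]$. Since $\eta$ has non-negative coefficients and no linear part,
\eqref{eq:lehmann} implies that
$\partial_{(\alpha,+)}\eta(G)=\int k_\omega\,\chi_\alpha'(d\omega)$ for a positive measure
$\chi'_\alpha$ of mass at most $M_\alpha$. From $\eta(\bar x)=\eta(x)$ and
$\bar G(\tau)=G(1-\tau)$ we get
$\partial_{(\alpha,-)}\eta(G)=\int k_{-\omega}\,\chi'_\alpha(d\omega)$.

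Pushing the $\chi_\alpha'$ forward by $r$ defines $z_G\in\mathcal B_\Omega$ with
$\|\Delta^{z_G}-\nabla\eta(G)\|_1\le C\varepsilon$. Convexity of $\eta$ gives
$\eta^*(\nabla\eta(G))=G\cdot\nabla\eta(G)-\eta(G)$. Therefore
\begin{equation}\label{eq:zG}
\frac12\int_0^1\big[\Delta^{z_G}\cdot G-\eta(G)\big]d\tau-I(z_G)\ge-C\varepsilon .
\end{equation}

Now consider the Lipschitz function
\[
\psi(t)=\max_{z\in\mathcal B_\Omega}\big[\Psi(t,\lambda\one+(1-t)z)-(1-t)I(z)\big],
\qquad 0\le t\le1 .
\]
Fix $t\in(0,1)$ and a maximiser $z$, and take $G$ from \eqref{eq:dir} at the point
$(t,\lambda\one+(1-t)z)$. As a trial bath for $\psi(t-\delta)$ we use
\[
\frac{(1-t)z+\delta z_G}{1-t+\delta}\in\mathcal B_\Omega .
\]
The convexity of $I$, followed by \eqref{eq:dir} and \eqref{eq:zG}, yields
\begin{align*}
\psi(t-\delta)&\ge\Psi\big(t-\delta,\lambda\one+(1-t)z+\delta z_G\big)-(1-t)I(z)-\delta I(z_G)\\
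&\ge\psi(t)-C\varepsilon\delta+o(\delta).
\end{align*}
Thus $\psi'\le C\varepsilon$ almost everywhere, and $\psi(1)\le\psi(0)+C\varepsilon$. As
$\lambda\downarrow0$, this becomes the second inequality in \eqref{eq:goal}.

If $\eta=\etas$, then $\partial_{(\alpha,+)}\eta=\partial_{(\alpha,-)}\eta$. We may then
symmetrise $\chi_\alpha'$ under $\omega\mapsto-\omega$. Since $r$ is odd, $z_G$ is even,
and the whole argument runs within the even baths. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}

We use \eqref{eq:Hxw} with $V_N^{(1)}=V_N$, $V_N^{(2)}=V_N^{\mathrm s}$ and
$x=(\sqrt u,\sqrt{1-u})$, where $u\in[0,1]$. The fermionic disorder is then distributed as
one interaction with coefficients $\gamma^u=u\gamma+(1-u)\gamma^{\mathrm s}$ and covariance
$\eta^u=u\eta+(1-u)\etas$.

Let $\Omega$ be symmetric. We extend $\vartheta$ to the bath by
$f_{\alpha\omega}\mapsto-f_{\alpha,-\omega}^*$, and write $\vartheta_j$ for the
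automorphism that acts in this way at site $j$ and fixes the generators at all other
sites. As an automorphism of a full matrix algebra, it preserves the trace. It acts on the
Hamiltonian as follows.
\begin{itemize}
\item It fixes $\sum_ih_i$ and preserves the law of $U(S_1,\dots,S_N)$.
\item It exchanges the amplitudes $w_{\alpha\omega}$ and $w_{\alpha,-\omega}$ at site $j$.
\item If $j_l=j$, it maps $O_{\ba,\bj}$ to $O_{\ba^l,\bj}$, where $\ba^l$ is $\ba$ with the
sign of its $l$th letter reversed. In particular, it preserves the law of
$V_N^{\mathrm s}$.
\end{itemize}
For $G\in\mathcal G$ we define the asymmetry $D=(D_\alpha)$ and its moments by
\[
D_\alpha=G_{(\alpha,+)}-G_{(\alpha,-)},\qquad
d_{\alpha\omega}=\int_0^1k_\omega D_\alpha\,d\tau=-d_{\alpha,-\omega}.
\]

\begin{lemma}\label{lem:finite}
There are $m\in\mathbb N$ and $C_0<\infty$, depending only on the model, with the
following property. Let $u\in[0,1]$, let $\Omega$ be symmetric, and let
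$w_{\alpha\omega}=w_{\alpha,-\omega}$ with $|w|\le1$. For any subsequential limit $\Phi$,
there is an equilibrium Green function at this point such that
\[
\|D\|_{L^2}^2\le C_0\sum_\alpha\sum_{\omega=-m}^md_{\alpha\omega}^2 .
\]
\end{lemma}

\begin{proof}
The plan is to apply $\vartheta_1$ gradually. This expresses $D$ as an integral of a
quantity of size $|D|$ against a regular kernel.

Add the probe to $H$. For $v\in[0,1]$, let $H_v$ be the modification in which a term
$(\ba,\bj)$ with $j_l=1$ has variance
\[
\frac{(1-v)\gamma^u_\ba+v\,\gamma^u_{\ba^l}}{2N^{q-1}} .
\]
Let $\bE^v=\E_U\bE_V^v$ be the corresponding expectation. By Lemma~\ref{lem:probe}, we can
choose the probe amplitudes so that \eqref{eq:adm} holds both for $\bE^0=\bE$ and for
$\int_0^1\bE^v\,dv$. Pass to a subsequence along which $G_N\to G$. Then $G$ is an
equilibrium Green function.

\medskip\noindent
\textit{An identity for $D$:} Let
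$T^a(\tau)=\Tr(c_1^a\rho^\tau c_1^{\bar a}\rho^{1-\tau})$. The sites are exchangeable, so
$\bE^0T^a=G_{N,a}$. Let $\vartheta_1$ fix the probe modes. Then $\vartheta_1(H_0)$ has the
law of $H_1$ plus a deterministic operator of norm at most $2\sqrt n\,|\tilde w|\to0$. By
Duhamel's formula, such a perturbation changes $\bE^1T^a$ by at most twice its norm. Hence
$\bE^1T^a=G_{N,\bar a}+o(1)$.

We differentiate $\bE^vT^a(\tau)$ in $v$, using \eqref{eq:heat} in the numerator and in the
denominator of $\bE_V^v$. This inserts $O_{\ba,\bj}$ and its adjoint at two times $s<s'$.
The two orders of insertion contribute equally after summation over $\ba$, because
$O_{\ba,\bj}^*=\pm O_{\bar\ba,\bj}$ and $\gamma^u_{\bar\ba}=\gamma^u_\ba$. So let
$O_{\ba,\bj}$ be inserted at $s$, and write it as $\pm Yc_1^{b}$. Here $b=a_l$, and $Y$ is
the product of the other $q-1$ operators.

For $s,s'\notin\{0,\tau,1\}$, the resulting traces have the form $\Tr(YPY^*Q)$. The string
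$P$ has length $s'-s$, and $Q$ begins and ends with positive powers of $\rho$. In the term
from the numerator, $\deg P$ is odd exactly if $s<\tau<s'$. In the term from the
denominator it is even. Up to an error $O(1/N)$, we may average over all values of the site
indices in $Y$. Then $q-1$ applications of Lemma~\ref{lem:fact} replace $Y$ and $Y^*$ by
the factor $(-1)^{\deg P}\prod_{i\ne l}G_{a_i}(s'-s)$. The sum of the coefficients
belonging to the letter $b$ is
\[
\Lambda_b\coloneqq\sum_{\ba,\,l:\ a_l=b}\big(\gamma^u_{\ba^l}-\gamma^u_\ba\big)\prod_{i\ne l}G_{a_i}
=\partial_{\bar b}\eta^u(G)-\partial_b\eta^u(G)
=\partial_b\eta^u(\bar G)-\partial_b\eta^u(G).
\]
In particular $|\Lambda_b|\le C|D|$ pointwise. Integrating over $v$ and using dominated
convergence in $(s,s')$, we obtain
\begin{equation}\label{eq:cavity}
G_{\bar a}(\tau)-G_a(\tau)=\lim_{N\to\infty}\sum_{b\in\A}\
\iint_{0<s<s'<1}\Lambda_b(s'-s)\,\Gamma_N^{ab}(\tau;s,s')\,ds\,ds' ,
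\end{equation}
where
\[
\Gamma_N^{ab}(\tau;s,s')=\int_0^1\E_U\Big[\bE_V^vT^{ab}(\tau;s,s')
-\bE_V^vT^a(\tau)\ \bE_V^vT^b(s'-s)\Big]dv .
\]
Here $T^{ab}$ is the trace of the string of length one with
$c_1^a,c_1^{\bar a},c_1^b,c_1^{\bar b}$ at the times $0,\tau,s,s'$, multiplied by $-1$ if
$s<\tau<s'$.

\medskip\noindent
\textit{Compactness:} We have $|\Gamma_N^{ab}|\le2$. Let $0<\delta\le\ell\le1/2$ and
$0<\tau<1-\ell$. If neither $s$ nor $s'$ lies in $[\tau,\tau+\ell]$, then
Lemmas~\ref{lem:move} and~\ref{lem:apriori} give
\[
\big|\Gamma_N^{ab}(\tau+\delta;s,s')-\Gamma_N^{ab}(\tau;s,s')\big|\le C(\delta/\ell)^\ell .
\]
Over the remaining pairs $(s,s')$, the integral of $|\Lambda_b(s'-s)|$ is at most
$2\ell\|\Lambda_b\|_{L^1}$. Thus \eqref{eq:cavity} implies
\begin{equation}\label{eq:reg}
\sup_{(0,1)}|D|\le C\|D\|_{L^2},\qquad
|D(\tau+\delta)-D(\tau)|\le C\big(\ell+(\delta/\ell)^\ell\big)\|D\|_{L^2}.
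\end{equation}
Since $|w|\le1$, the constant does not depend on $u$, $\Omega$ or $w$.

The functions of norm one that satisfy \eqref{eq:reg} are uniformly bounded, and
equicontinuous on compact subsets of $(0,1)$. Their closure $\mathcal C$ is therefore a
compact subset of the unit sphere of $L^2$. The continuous functionals
$D\mapsto\sum_\alpha\sum_{\omega=-m}^md_{\alpha\omega}^2$ increase with $m$. At each point
of $\mathcal C$ they are eventually positive, because the $k_\omega$ with
$\omega\in\mathbb Z$ have dense span. By compactness, one of them has a positive minimum on
$\mathcal C$. This proves the claim, which is trivial if $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Take $m$ from Lemma~\ref{lem:finite} and let $\Omega=\{-m,\dots,m\}$. Let $\Phi$ be any
subsequential limit and put $\Psi(u,w)=\Phi(\sqrt u,\sqrt{1-u},w)$. By
Lemma~\ref{lem:apriori}, it suffices to show that $\Psi(1,0)=\Psi(0,0)$.

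For fixed $w$, the function $\Psi(\cdot,w)$ is Lipschitz. At a point $u\in(0,1)$ of
differentiability, \eqref{eq:sub} applied on both sides of $u$ gives
\begin{equation}\label{eq:du}
-\partial_u\Psi(u,w)=\frac12\int_0^1(\etas-\eta)(G)\,d\tau\ge0
\end{equation}
for every equilibrium Green function at that point. So $\Psi$ is non-increasing in $u$. The
polynomial $s\mapsto\eta\big(\frac12(x+\bar x)+\frac s2(x-\bar x)\big)$ is even. Hence
$\etas(x)-\eta(x)\le C|x-\bar x|^2$ on $[0,1]^\A$, and \eqref{eq:du} is at most
$C\|D\|_{L^2}^2$.

Fix $\lambda>0$ with $|\lambda\one|\le1$, and let $z$ be an odd array,
$z_{\alpha,-\omega}=-z_{\alpha\omega}$. At $u=0$, give site $j$ the amplitudes
$\lambda\one+s_jz$. The automorphism $\vartheta_j$ shows that $\Phi_N$ is even in each
$s_j$ separately. The operator that multiplies $s_j$ has norm at most $\sqrt n\,|z|$, so
$\partial_{s_j}^2\Phi_N\le n|z|^2/N$. Raising the $s_j$ from $0$ to $1$ one at a time, we
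find
\begin{equation}\label{eq:quad}
\Psi(u,\lambda\one+z)\le\Psi(0,\lambda\one+z)\le\Psi(0,\lambda\one)+\frac n2|z|^2 .
\end{equation}

Let $\psi(u)=\Psi(0,\lambda\one)-\Psi(u,\lambda\one)\ge0$. At the point $(u,\lambda\one)$,
take $G$ from Lemma~\ref{lem:finite}, and write
$\mathbf d=(d_{\alpha\omega})_{\omega\in\Omega}$. Since $z$ is odd,
\[
2\sum_{\alpha,\omega}z_{\alpha\omega}\int_0^1k_\omega G_{(\alpha,+)}\,d\tau=z\cdot\mathbf d .
\]
Hence \eqref{eq:sub} and \eqref{eq:quad} give
$\lambda\,z\cdot\mathbf d\le\psi(u)+\frac n2|z|^2$. The choice $z=\lambda\mathbf d/n$
yields $|\mathbf d|^2\le2n\lambda^{-2}\psi(u)$. Consequently, for almost every $u$,
\[
\psi'(u)\le C\|D\|_{L^2}^2\le CC_0|\mathbf d|^2\le2nCC_0\lambda^{-2}\,\psi(u).
\]
As $\psi(0)=0$, Gronwall's lemma gives $\psi(1)=0$. Now let $\lambda\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The operator $K_N=U(S_1,\dots,S_N)+\sum_jh_j$ is a background with $L\le2\|h\|$. In case
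(P), Theorem~\ref{thm:sym} lets us replace $V_N$ by $V_N^{\mathrm s}$. So in both cases
Theorem~\ref{thm:bath} applies with the covariance $\eta_\circ$.

By Lemma~\ref{lem:path} and Proposition~\ref{prop:parisi} below, for each
$y\in\mathcal B$,
\[
\lim_{N\to\infty}\frac1N\E\ln\Tr e^{-K_N-B_N(\sqrt y)}
=\sup_{\varrho\in\mathcal D}\inf_{\pi\in\Pi}\mathcal P(\nu_y;\varrho,\pi).
\]
The first step in the proof of Theorem~\ref{thm:bath} shows that
$\{\Delta^y:y\in\mathcal B\}$ is totally bounded in $L^1$. By \eqref{eq:lip}, the
convergence is therefore uniform in $y$. This proves \eqref{eq:main} for the expectation,
together with the statement about even baths.

By the proof of Lemma~\ref{lem:apriori}, $\ln\Tr e^{-H_N}$ is a Lipschitz function of the
Gaussian couplings with constant $O(\sqrt N)$. Gaussian concentration and the
Borel--Cantelli lemma give convergence in the mean and almost surely. \qed

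\appendix
\section{Parisi formula for general path measures}

The theorem of \cite{MW1} is stated for the path measure of a spin in a constant field. We
need it for the measures $\nu_y$. As in \cite{MW1}, we deduce it from the theory of vector
spins by discretising time.

\begin{proposition}\label{prop:parisi}
Let $\nu\ne0$ be a finite positive measure on right-continuous paths
$\xi:[0,1)\to\operatorname{spec}S$ with finitely many jumps. Put
$Z_N=\int\exp\big(-\int_0^1U(\bxi(t))\,dt\big)\,\nu^{\otimes N}(d\bxi)$. Then
\[
\lim_{N\to\infty}\frac1N\E\ln Z_N=\sup_{\varrho\in\mathcal D}\inf_{\pi\in\Pi}\mathcal P(\nu;\varrho,\pi).
\]
\end{proposition}

\begin{proof}
Multiplying $\nu$ by a constant shifts both sides equally, so let $\nu$ be a probability
measure.

\medskip\noindent
\textit{Step paths:} Suppose first that $\zeta$ is a polynomial and that the paths are
constant on the intervals $[i/k,(i+1)/k)$, for some $k\in\mathbb N$. Let
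$\mathcal D_k\subset\mathcal D$ be the compact set of kernels that are constant on the
corresponding squares. It contains the self-overlap
$R_N(s,t)=N^{-1}\bxi(s)\cdot\bxi(t)$. For $\varrho\in\mathcal D$ and any kernel $R$ with
values in $[-1,1]$, convexity of $\zeta$ gives
\begin{equation}\label{eq:tangent}
L_\varrho(R)\coloneqq\iint\zeta'(\varrho)R-\Theta(\varrho)\le\iint\zeta(R),
\end{equation}
with equality at $R=\varrho$. Define
\[
W_N(\varrho)=\int\exp\Big(-\int_0^1U(\bxi(t))\,dt-\frac N2\iint\zeta(R_N)
+\frac N2L_\varrho(R_N)\Big)\nu^{\otimes N}(d\bxi).
\]
This is a self-overlap-corrected partition function with a linear term in the self-overlap.
Its spins $k^{-1/2}(\xi(i/k))_{0\le i<k}$ lie in the unit ball of $\R^k$, and its
covariance is the convex function $a\mapsto k^{-2}\sum_{i,i'}\zeta(ka_{ii'})$.

For such models, Chen proved that the pressure converges to the infimum of the Parisi
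functional over increasing paths of non-negative matrices \cite[Thm.~1.1]{C1}. He also
proved that the mean self-overlap converges, and that the infimum may be restricted to
paths ending at its limit \cite[Thm.~1.1]{C2}. In our normalisation, these paths take
values in $\mathcal D_k$. The functional is Lipschitz in the $L^1$-distance between paths
\cite[Prop.~1.5]{MW1}, so paths with finitely many steps suffice. Thus
\begin{equation}\label{eq:chen}
\lim_{N\to\infty}\frac1N\E\ln W_N(\varrho)
=\inf\big\{\mathcal P(\nu;\varrho,\pi):\ \pi\in\Pi\text{ with values in }\mathcal D_k\big\}.
\end{equation}

Guerra's interpolation \cite{Gu} shows that the infimum may be extended to all of $\Pi$.
Given $\pi\in\Pi$, take independent copies $(z_{\iota,j})_\iota$ of $(z_\iota)_\iota$ and an
independent centred Gaussian field $Y_\iota$ with covariance
$\Theta(\pi_{\iota\wedge\iota'})$. Put
\begin{align*}
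X_t&=\sqrt t\,\Big(\sqrt N\,Y_\iota-\int_0^1U(\bxi(s))\,ds\Big)
+\sqrt{1-t}\,\sum_j\langle z_{\iota,j},\xi_j\rangle,\\
\varphi(t)&=\frac1N\E\ln\sum_\iota\mu_\iota\int
\exp\Big(X_t-\frac12\Var X_t+\frac N2L_\varrho(R_N)\Big)\nu^{\otimes N}(d\bxi).
\end{align*}
By Gaussian integration by parts, $-2\varphi'(t)$ is the averaged two-replica Gibbs
expectation of $\iint\zeta(R)-L_{\pi_{\iota\wedge\iota'}}(R)$, where $R$ is the overlap
kernel of the replicas. It is non-negative by \eqref{eq:tangent}. Let
$\Sigma=\frac12\sum_l(m_{l+1}-m_l)\Theta(\pi_l)$. The recursive formula for cascade
averages \cite[Thm.~2.9]{Pa13} gives $\varphi(0)=\mathcal P(\nu;\varrho,\pi)-\Sigma$ and
$\varphi(1)=N^{-1}\E\ln W_N(\varrho)-\Sigma$. Hence the limit in \eqref{eq:chen} equals
$\inf_{\pi\in\Pi}\mathcal P(\nu;\varrho,\pi)$.

By \eqref{eq:tangent}, $Z_N\ge W_N(\varrho)$ for every $\varrho\in\mathcal D$. Conversely,
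given $\varepsilon>0$, a sufficiently fine finite net $(\varrho_i)$ in $\mathcal D_k$
satisfies $Z_N\le e^{N\varepsilon}\sum_iW_N(\varrho_i)$ for all $N$. Each
$\ln W_N(\varrho_i)$ has variance $O(N)$. This proves the proposition for step paths.

\medskip\noindent
\textit{A comparison bound:} Let $\mathsf m$ be a possibly random probability measure, and
let $X_0,X_1$ be Gaussian fields independent of it. Suppose that their means are bounded in
modulus by $K$ and that their variances are at most $K$. Suppose also that, for some
bounded function $\mathsf e\ge0$, their means at $\xi$ differ by at most $\mathsf e(\xi)$
and their covariances at $(\xi,\xi')$ differ by at most $\mathsf e(\xi)+\mathsf e(\xi')$.
We claim that, for every $\Lambda>0$,
\begin{equation}\label{eq:comp}
\Big|\E\ln\int e^{X_1}d\mathsf m-\E\ln\int e^{X_0}d\mathsf m\Big|
\le\frac3\Lambda\Big(3K+\E\ln\int e^{\Lambda\mathsf e}\,d\mathsf m\Big).
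\end{equation}
Indeed, let $X_t$ be the Gaussian field with linearly interpolated mean and covariance, and
let $\langle\cdot\rangle_t$ be its Gibbs average. Gaussian integration by parts bounds the
derivative of $\E\ln\int e^{X_t}d\mathsf m$ in modulus by
$3\,\E\langle\mathsf e\rangle_t$. Jensen's inequality gives
\[
\Lambda\,\E\langle\mathsf e\rangle_t
\le\E\ln\int e^{X_t+\Lambda\mathsf e}d\mathsf m-\E\ln\int e^{X_t}d\mathsf m
\le\frac32K+\E\ln\int e^{\Lambda\mathsf e}d\mathsf m+K ,
\]
which proves \eqref{eq:comp}.

\medskip\noindent
\textit{General paths:} Let $\xi^k(t)=\xi(\lfloor kt\rfloor/k)$, and let $\nu^k$ be the
image of $\nu$ under $\xi\mapsto\xi^k$. Let $\zeta_k$ be the truncation of $\zeta$ to
$p\le k$, and put
\[
\mathsf e_k(\xi)=2\zeta'(1)\,\|\xi-\xi^k\|_{L^1}+\sum_{p>k}2p\,\beta_{2p}^2 .
\]
These functions are uniformly bounded and tend to zero pointwise.

We compare $(\nu,\zeta)$ with $(\nu^k,\zeta_k)$ by means of \eqref{eq:comp}. For $\ln Z_N$,
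take $\mathsf m=\nu^{\otimes N}$, $K=N\zeta(1)$ and $\mathsf e=\sum_j\mathsf e_k(\xi_j)$.
For the first term of \eqref{eq:P}, take $\mathsf m=\mu\otimes\nu$, $K=\zeta'(1)$ and
$\mathsf e=\mathsf e_k$. The remaining terms of \eqref{eq:P} change by at most
$\sum_{p>k}2p\,\beta_{2p}^2$. Thus $N^{-1}\E\ln Z_N$ and $\mathcal P(\nu;\varrho,\pi)$ both
change by at most
\[
\frac3\Lambda\Big(3\zeta'(1)+\ln\int e^{\Lambda\mathsf e_k}d\nu\Big)+\sum_{p>k}2p\,\beta_{2p}^2,
\]
uniformly in $N$, $\varrho$ and $\pi$. This tends to zero if first $k\to\infty$ and then
$\Lambda\to\infty$. Since the proposition holds for $(\nu^k,\zeta_k)$, it holds for
$(\nu,\zeta)$.
\end{proof}

\end{document}
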